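# Online Causal Discovery Reduces to Regression under Lightly Randomized Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a causal model requires both fitting its mechanisms and searching over acyclic graphs. We show that a small amount of experimental randomization removes the search. We consider discrete causal Bayesian networks without hidden confounders, whose mechanisms lie in given function classes. An adversary chooses a stream of interventions, each yielding one sample. Occasionally, one further variable is set to a random value, and the learner is told which. In this model we give a polynomial-time reduction from online causal discovery to online square-loss regression over the mechanism classes. The expected cumulative squared total variation error is at most the regression regret, plus a logarithmic term, times a polynomial in the number of variables, the alphabet size and the inverse randomization rate. The reduction needs no equivalence class, faithfulness, margin or bound on the indegree. It yields polynomial-time learners for dense logistic, probit and noisy-OR networks with polynomially bounded weights, and it predicts unseen interventions under a coverage condition. Without the randomization, every black-box reduction to regression needs exponentially many samples or oracle calls.

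## 1 Introduction

A causal model is useful because it predicts the outcomes of experiments. If a causal order of the variables is known, learning such a model is a collection of supervised problems, one per variable. If the order is unknown, these problems are coupled by the requirement that the graph be acyclic. Score-based search over acyclic graphs is NP-hard, even with unlimited observational data [Chickering et al., 2004].

Guarantees for learning from interventions usually control this search through structural assumptions. They start from a known graph [Acharya et al., 2018] or a known Markov equivalence class [Zhou et al., 2024], or they require causal effects to be detectable by a specified test [Bello and Honorio, 2018, Chevalley et al., 2025]. This leaves a basic question: *if each mechanism can be learned efficiently, can the whole causal model be learned efficiently?*

**The Online Causal Discovery Framework.** Bhattacharyya et al. [2026] introduced a natural setting for this question. Interventions arrive in an arbitrary sequence, and the learner commits to a causal model before each one. Their algorithm receives the observational distribution and the CPDAG that represents its equivalence class. It runs randomized weighted majority over the graphs of indegree at most $d$ in that class, using a weighted version of the sampler of Wienöbst et al. [2023]. Its average KL regret falls to $\varepsilon$ after $\widetilde O(n^3d/\varepsilon^2)$ rounds. Its running time is exponential in $d$, and its guarantee for unseen interventions depends on a margin between the true graph and all others. The authors ask what is possible when the equivalence class is uncertain, and when the learner can influence the experiments.

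We allow a very limited influence, which we call a *nudge*. On top of the adversary's intervention, a randomly chosen variable is occasionally set to a uniformly random value. Nudges do not depend on the data. When the adversary never intervenes, the stream consists of control samples and randomized single-variable experiments.

### 1.1 Main Contributions

Throughout, variables are discrete, there are no hidden confounders, and the true mechanisms belong to the given classes.

1. **A Reduction to Regression:** With nudges, $O(n)$ calls per round to online regression oracles suffice to predict an adversarial stream of interventions (Theorem 2.4). The graph is an arbitrary unknown DAG, and there is no observational phase.
2. **Margin-Free Transfer:** For i.i.d. interventions with nudges, one learned model predicts all interventions whose outcomes are covered by the training distribution (Theorem 2.5). The bound has no margin, so edges too weak to orient do no harm.
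3. **Efficient Learning of Dense Models:** With nudges, logistic, probit and noisy-OR networks with polynomially bounded weights are learnable in polynomial time at any indegree (Theorem 3.1).
4. **Necessity of Nudges:** Without nudges, a learner that accesses the classes only through regression oracles needs $2^{\Omega(n)}$ samples or calls, even for two-layer networks (Theorem 2.6).

### 1.2 Contrast with Earlier Approaches

The closest work is Bhattacharyya et al. [2026]. Their regret bound needs neither nudges nor a correct hypothesis class. Ours needs both, and in exchange it dispenses with the CPDAG, the observational distribution and the indegree bound.

Other methods also avoid a known equivalence class. ENCO [Lippe et al., 2022] fits neural mechanisms from randomized single-variable experiments. Its convergence theorem assumes accurately fitted conditionals and conditions on the likelihood gain from each edge. Chevalley et al. [2025] and Mazaheri et al. [2026] recover an order or a graph under interventional forms of faithfulness. Xu and Zhang [2026] give an online method for linear Gaussian models, assuming a minimum edge weight and oracles that optimize over DAGs. From observational data, Gao et al. [2020] learn nonparametric models in polynomial time under a condition on residual variances. To our knowledge, no earlier result gives a polynomial-time, finite-sample reduction for arbitrary mechanism classes without a faithfulness or identifiability condition.

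Several ideas come from elsewhere. Estimating a density by classifying data against noise is due to Gutmann and Hyvärinen [2010]. Ratios of interventional and observational densities are used by Buchholz et al. [2023] and Mahadevan [2026]. Our oracle model follows the reduction from contextual bandits to regression of Foster and Rakhlin [2020]. Moving an erring predictor to the next level is borrowed from the online algorithm for decision lists described by Blum [1998]. Our contribution is a way of testing and reordering learned mechanisms under which errors in the order do not compound.

## 2 Technical Overview

### 2.1 Online Causal Discovery with Nudges

Let $\Sigma=\{0,\dots,k-1\}$ and $n,k,T\ge2$. A *mechanism* $f$ assigns to each $z\in\Sigma^n$ a distribution $f(\cdot\mid z)$ on $\Sigma$. A *causal Bayesian network* $M$ consists of a DAG on $[n]$ and mechanisms $p_v$, where $p_v(\cdot\mid z)$ depends only on $z_{\mathsf{Pa}(v)}$. Let $h(v)$ be the number of edges on a longest directed path ending at $v$. The *depth* is $D=1+\max_v h(v)\le n$. The learner does not know it.

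An intervention $\iota=(I,c)$ fixes the variables $I\subseteq[n]$ to $c\in\Sigma^I$. If the variables in $S\subseteq[n]\setminus I$ are also set to independent uniform values, the outcome has law

$$M_{\iota,S}(x)=\mathbb I[x_I=c]\;k^{-|S|}\prod_{v\notin I\cup S}p_v(x_v\mid x).\tag{1}$$

We write $M_\iota=M_{\iota,\varnothing}$. Each round $t=1,\dots,T$ has three steps.

1. The learner announces a causal Bayesian network $\widehat M^t$.
2. The adversary, knowing $\widehat M^t$ and the history, chooses $\iota_t=(I_t,c_t)$.
3. A random set $N_t\subseteq[n]\setminus I_t$ is nudged. The learner observes $\iota_t$, $N_t$ and a sample $x^{(t)}\sim M_{\iota_t,N_t}$.

The learner is scored on its prediction of $M_{\iota_t,S_t}$, where $N_t$ and $S_t$ follow one of two schemes with a known rate $\rho>0$.

**(i) Single nudges** ($\rho\le 1/(2n)$). For each $v\notin I_t$, we have $N_t=\{v\}$ with probability $\rho$. Otherwise $N_t=\varnothing$. Here $S_t=\varnothing$, so the learner must predict exactly the adversary's intervention.

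**(ii) Independent nudges** ($\rho\le1/2$). Each $v\notin I_t$ joins $N_t$ independently with probability $\rho$. Here $S_t=N_t$, so the learner must predict the experiment as performed.

Let $\pi_t$ and $\omega_t$ be the laws of $N_t$ and $S_t$ given $\iota_t$. Both schemes satisfy

$$\rho\,\omega_t(S)\le\pi_t(S\cup\{v\})\le\pi_t(S)\qquad\text{for all }S\subseteq[n]\setminus I_t,\ v\notin I_t\cup S.\tag{2}$$

We assume $p_v\in\mathcal F_v$, where the class $\mathcal F_v$ may contain mechanisms with any parent sets.

**Definition 2.1 (Regression oracle).** A regression oracle for $\mathcal F$ is a deterministic online algorithm that holds a mechanism $q_j$, not necessarily in $\mathcal F$, at step $j$. The mechanism can be evaluated at any input. The oracle is updated with triples $(z_j,a_j,y_j)\in\Sigma^n\times\Sigma\times[-1,3]$. It has regret $\mathsf{Reg}\ge0$ if, for every sequence of at most $T$ triples and every $f\in\mathcal F$,

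$$\sum_j\big(q_j(a_j\mid z_j)-y_j\big)^2\le\sum_j\big(f(a_j\mid z_j)-y_j\big)^2+\mathsf{Reg}.$$

For $k=2$, this is ordinary online least squares for the functions $f(1\mid\cdot)$ with bounded labels. The oracle concerns one variable and involves no acyclicity constraint.

### 2.2 Bypassing the Search over Graphs

Regressing $X_v$ on the other variables does not recover $p_v$, because descendants of $v$ carry information about $X_v$. We predict instead *whether $v$ was nudged*. By (1), for $v\notin I\cup S$,

$$M_{\iota,S}(x)=k\,p_v(x_v\mid x)\,M_{\iota,S\cup\{v\}}(x).\tag{3}$$

After suitable subsampling, the odds that $v$ was left alone, given the entire sample $x$, are exactly $p_v(x_v\mid x)$. This holds whatever the adversary did.

**Definition 2.2 (Contrast learner).** A contrast learner holds a mechanism $q_j$ and is updated with triples $(z_j,a_j,b_j)$, where $b_j\in\{0,1\}$. An adaptively generated stream of at most $T$ triples is *valid for $f$* if

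$$\Pr[b_j=1\mid\text{past},z_j,a_j]=\frac{f(a_j\mid z_j)}{1+f(a_j\mid z_j)}.$$

Here the past includes the decision to take step $j$. The learner has error $\Gamma\ge1$ for $\mathcal F$ if, for every $f\in\mathcal F$ and every stream valid for $f$, with probability at least $1-1/(2nT)$,

$$\sum_j\big(q_j(a_j\mid z_j)-f(a_j\mid z_j)\big)^2\le\Gamma.$$

**Lemma 2.3.** *A regression oracle with regret $\mathsf{Reg}$ gives a contrast learner with error $\Gamma=2\,\mathsf{Reg}+32\log(2nT)$, using $O(1)$ oracle calls per operation.*

Contrast learners alone do not produce a causal model. Their estimates may depend on one another cyclically, and they are accurate only on typical samples. We therefore give each variable a *level* and two contrast learners. The *forecaster* sees only variables at lower levels, so the forecasters together define an acyclic model. The *auditor* sees the whole sample. When the two have disagreed too much, the variable moves up one level.

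> **Algorithm 1: Causal Discovery by Promotion**
>
> **Input:** contrast learners for $\mathcal F_1,\dots,\mathcal F_n$, their error bound $\Gamma$, horizon $T$.
>
> **Initialize:** for each $v$, set $\ell_v\leftarrow0$ and $s_v\leftarrow0$. Start two copies of its learner, the forecaster $F_v$ and the auditor $A_v$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\mathsf{mask}_v(x)$ be $x$ with every coordinate $u$ such that $\ell_u\ge\ell_v$ replaced by $0$. Announce the network $\widehat M^t$ with edges $\{u\to v:\ell_u<\ell_v\}$ and mechanisms $q^t_v(a\mid x)=F_v(a\mid\mathsf{mask}_v(x))$.
> 2. Observe $\iota_t$, $N_t$ and $x=x^{(t)}$.
> 3. Select each $v\in N_t$, with label $b_v=0$. Select each $v\notin I_t\cup N_t$ with probability $\dfrac{\pi_t(N_t\cup\{v\})}{k\,\pi_t(N_t)}$, with label $b_v=1$.
> 4. For each selected $v$, add $\big(q_v^t(x_v\mid x)-A_v(x_v\mid x)\big)^2$ to $s_v$. Then update $F_v$ with $(\mathsf{mask}_v(x),x_v,b_v)$ and $A_v$ with $(x,x_v,b_v)$.
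> 5. Promote each $v$ with $s_v>4\Gamma$: increase $\ell_v$ by one, set $s_v\leftarrow0$, and replace $F_v$ by a fresh copy.

A round uses $O(n)$ learner operations and $O(n^2)$ further steps. Sampling from any predicted interventional distribution, or computing the probability of an outcome under it, takes at most $n$ evaluations.

**Theorem 2.4 (Main Theorem).** *Let $M$ be a causal Bayesian network on $\Sigma^n$ of depth $D$, with $p_v\in\mathcal F_v$. Suppose each $\mathcal F_v$ has a contrast learner with error $\Gamma$. In particular, regression oracles give $\Gamma=2\,\mathsf{Reg}+32\log(2nT)$. Under either nudging scheme and against every adversary, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T d_{\mathrm{TV}}\big(M_{\iota_t,S_t},\widehat M^t_{\iota_t,S_t}\big)^2\;\le\;B:=\frac{13\,k^2n^2D\,\Gamma}{\rho}.\tag{4}$$

*Let $\widetilde M^t$ have the mechanisms $(1-\alpha)q_v^t+\alpha/k$, where $\alpha=1/(nT)$. Then*

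$$\mathbb E\sum_{t=1}^T d_{\mathrm{KL}}\big(M_{\iota_t,S_t}\,\big\|\,\widetilde M^t_{\iota_t,S_t}\big)\le\big(1+\log(knT)\big)\big(\sqrt{BT}+1\big).\tag{5}$$

The proof has two main steps. First, with high probability no variable $v$ rises above level $h(v)$. At that level it sees all its parents, so its forecaster and auditor are both learning $p_v$, and it is not promoted again. It may also see descendants that remain at low levels. By (3), these do not change the forecaster's target, so mistakes in the order do not compound.

Second, we bound the distance between two networks by the errors of their mechanisms. Subadditivity bounds such as that of Daskalakis and Pan [2017] use a common factorization, while our levels need not respect the true graph. Lemma B.3 holds for two unrelated graphs, and it measures the error of $q_v$ on exactly the samples in which $v$ is nudged.

The fraction of altered experiments can tend to zero. With single nudges at rate $\rho=T^{-1/3}/(2n)$, the expected number of altered rounds is $O(T^{2/3})$, and the expected cumulative total variation error is $O(kn^{3/2}\sqrt{D\Gamma}\,T^{2/3})$.

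### 2.3 Online-to-Batch Conversion and Unseen Interventions

Suppose now that the $\iota_t$ are i.i.d. from an unknown distribution $\mu$. For a target $\iota'=(I',c')$ and $C\ge1$, call an outcome $x$ *$C$-covered* if

$$M_{\iota'}(x)\le C\,\mathbb E_{\iota\sim\mu}\big[\mathbb I[v\notin I]\,M_\iota(x)\big]\qquad\text{for all }v\notin I'.$$

Let $U_C(\iota')$ be the probability under $M_{\iota'}$ that the outcome is not $C$-covered. Define the *strength* of a true edge $u\to v$ as

$$\inf_g\ \mathbb E_{\iota\sim\mu}\Big[\mathbb I[v\notin I]\ \mathbb E_{x\sim M_{\iota,\{v\}}}\big(p_v(x_v\mid x)-g(x)\big)^2\Big],$$

where $g$ ranges over functions that do not depend on $x_u$.

**Theorem 2.5.** *In the setting of Theorem 2.4, use single nudges and let $\iota_t\sim\mu$ independently. Let $\widehat M=\widehat M^\tau$ for a uniform $\tau\in[T]$.*

*(a) For every $C\ge1$,*

$$\mathbb E\max_{\iota'}\Big[d_{\mathrm{TV}}\big(M_{\iota'},\widehat M_{\iota'}\big)-U_C(\iota')\Big]\le C\sqrt{B/T}.$$

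*(b) For every $\Delta>0$, with probability at least $1-13nD\Gamma/(\rho\Delta T)$, the levels of $\widehat M$ satisfy $\ell_u<\ell_v$ for every true edge $u\to v$ of strength at least $\Delta$.*

For example, let $\mu$ be concentrated on the empty intervention and let $\rho=1/(2n)$. The data are then controls and single-variable experiments. If all mechanism probabilities are at least $\gamma$, every intervention on at most $s$ variables has $U_C=0$ for $C=\gamma^{-s}$. One model therefore predicts all these combinations, with expected worst-case error at most $\gamma^{-s}\sqrt{26k^2n^3D\Gamma/T}$.

Unlike Theorem 2.3 of Bhattacharyya et al. [2026], part (a) has no margin. Its coverage condition concerns whole outcomes, whereas theirs concerns only parent configurations.

### 2.4 Nudges Are Necessary

Without nudges, the adversary can supply only observational samples. Then even the observational distribution cannot be predicted by a black-box reduction.

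**Theorem 2.6.** *Let $k=2$, let $n$ be a multiple of $10$, and let $Q=\lfloor2^{n/200}\rfloor$. Consider a randomized algorithm with unlimited computation that accesses the mechanism classes only through regression oracles. Suppose it receives $Q$ observational samples and makes at most $Q$ oracle calls in total to form a prediction and draw one sample from it. There are a network of depth at most $2$, classes containing its mechanisms, and oracles with regret at most $18n+9$ at every horizon, for which the prediction has expected total variation distance $1-o(1)$ from the observational distribution as $n\to\infty$.*

With nudges at an inverse-polynomial rate, Theorem 2.4 learns these same networks from these same oracles with polynomially many samples and calls. Theorem 2.6 limits black-box reductions. It does not assert hardness for an explicitly given class.

**Organization of the paper.** Section 3 gives efficient learners for concrete classes, and Section 4 lists open questions. Appendix A collects standard facts. Appendices B to E contain the proofs.

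## 3 Computationally efficient algorithms for concrete classes

**Theorem 3.1.** *Under either nudging scheme, Algorithm 1 can be implemented as follows. In each case, the stated horizon $T$ makes the expected time-averaged total variation error of $\widehat M^t$, and KL error of $\widetilde M^t$, at most $\varepsilon\in(0,1)$.*

*(i) **Finite classes.** If each $\mathcal F_v$ is a list of $H\ge2$ efficiently computable mechanisms, a round takes time $\mathrm{poly}(n,k,H)$, and $T=\widetilde O\big(k^2n^2D\log H/(\rho\varepsilon^2)\big)$.*

*(ii) **Unknown tables.** If the graph has indegree at most $d$, where $1\le d<n$, a round takes time $(nk)^{O(d)}$, and $T=\widetilde O\big(k^{d+3}n^2D/(\rho\varepsilon^2)\big)$.*

*(iii) **Dense generalized linear networks.** Let $k=2$ and $p_v(1\mid x)=\psi(\langle w_v,(1,x)\rangle)$. Suppose $\psi:\mathbb R\to[0,1]$ is known, nondecreasing and $1$-Lipschitz, and $\|w_v\|_2\le W$ for a known $W\ge1$. A round takes $O(n^2)$ arithmetic operations and evaluations of $\psi$, and $T=\widetilde O\big(n^5D^2W^2/(\rho^2\varepsilon^4)\big)$.*

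Part (iii) includes logistic and probit networks, and noisy-OR networks through $\psi(u)=\max(0,1-e^{-u})$. The DAG may be complete. In that case the equivalence class contains $n!$ graphs, and the weighted sampler of Bhattacharyya et al. [2026] takes time exponential in $n$.

For a direct comparison with their bound, suppose the observational distribution $P$ is positive, its conditionals are known, and the indegree is at most $d$. Part (i) applies to the lists $\{P(X_v=\cdot\mid x_U):|U|\le d,\ v\notin U\}$, which have size at most $n^d$. For constant $k$ and independent nudges at a constant rate, it gives $T=\widetilde O(n^2Dd/\varepsilon^2)$. This is at most their $\widetilde O(n^3d/\varepsilon^2)$, with no CPDAG.

## 4 Conclusion and Open Questions

For discrete, causally sufficient systems with mechanisms in given classes, recorded random nudges reduce online causal discovery to online regression. Acyclicity is handled by one counter and one level per variable. Without nudges, no efficient black-box reduction exists.

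**Future Work and Open Questions.**

- **Optimal Rates:** We do not know whether the factor $n^2D$ in (4) can be reduced to nearly $n$ by an efficient reduction.
- **Hidden Confounding:** With confounders, the ratio in (3) is no longer a single mechanism. Does nudging several variables at once restore the reduction?
- **Restricted Nudges:** Our nudges can assign every value. Are knockouts, which assign one fixed value, enough for binary variables?

# Appendix

## A Additional Preliminaries

Logarithms are natural, $u_+=\max(u,0)$, and $\widetilde O$ hides polylogarithmic factors. For distributions on a finite set,

$$d_{\mathrm{TV}}(P,P')=\mathbb E_{x\sim P}\big(1-P'(x)/P(x)\big)_+.$$

**Fact A.1 (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Section 3.3).** Let $\Lambda$ be a prior on finitely many experts, each proposing a mechanism at every step. Let $L_i$ be the cumulative square loss of expert $i$ on triples as in Definition 2.1. Average the proposals with weights proportional to $\Lambda(i)e^{-L_i/18}$. The cumulative loss $L$ of this average always satisfies

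$$e^{-L/18}\ge\mathbb E_{i\sim\Lambda}\,e^{-L_i/18}.$$

This follows from Jensen's inequality, since $q\mapsto e^{-(q-y)^2/18}$ is concave when $|q-y|\le3$. With a uniform prior on $H$ experts, the regret is at most $18\log H$.

**Fact A.2 (Online Newton step; Hazan et al., 2007).** For $\eta$-exp-concave losses with gradients of norm at most $G$, on a convex subset of $\mathbb R^k$ of diameter $r$, online Newton step has regret $O((\eta^{-1}+Gr)k\log T)$. On the simplex it runs in polynomial time.

**Fact A.3 (Hoeffding).** If $Y$ lies in an interval of length $r$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2r^2/8}$ for all real $\lambda$. Consequently, a sum of $T$ martingale differences with conditional ranges of length at most $r$ exceeds $r\sqrt{T\log(1/\delta)/2}$ with probability at most $\delta$.

## B Online Causal Discovery

### B.1 Proof of Lemma 2.3

On receiving $(z_j,a_j,b_j)$, let $q=q_j(a_j\mid z_j)$ be the oracle's current value. Update the oracle with $(z_j,a_j,y_j)$, where

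$$y_j=\begin{cases}q+2&\text{if }b_j=1,\\-q&\text{if }b_j=0.\end{cases}$$

Both labels lie in $[-1,3]$. Suppose the stream is valid for $f\in\mathcal F$. Put $p=f(a_j\mid z_j)$, $g_j=p-q$ and

$$Y_j=(q-y_j)^2-(p-y_j)^2=2g_j(y_j-q)-g_j^2.$$

Condition on the past and on $z_j,a_j$. The mean of $y_j-q$ is $2g_j/(1+p)$, so

$$\mathbb EY_j=\Big(\frac4{1+p}-1\Big)g_j^2\ge g_j^2.$$

The two possible values of $Y_j$ differ by $4|g_j|(1+q)\le8|g_j|$. Fact A.3 gives

$$\mathbb E\,e^{-Y_j/16}\le e^{-g_j^2/16+g_j^2/32}=e^{-g_j^2/32}.$$

Pad the stream to length $T$ with $g_j=Y_j=0$. Then $\exp\sum_j(g_j^2/32-Y_j/16)$ has expectation at most one. The oracle guarantees $\sum_jY_j\le\mathsf{Reg}$. By Markov's inequality, with probability at least $1-1/(2nT)$,

$$\sum_jg_j^2\le2\,\mathsf{Reg}+32\log(2nT).\qquad\square$$

### B.2 The labels have the right odds

Let $\mathcal H_t$ denote the history before round $t$ together with $\iota_t$. For $v\notin I_t$, define

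$$K_{v,t}(x)=\sum_{S\subseteq[n]\setminus(I_t\cup\{v\})}\pi_t(S\cup\{v\})\,M_{\iota_t,S\cup\{v\}}(x).$$

**Lemma B.1.** *For every $v\notin I_t$ and $x\in\Sigma^n$,*

$$\Pr[v\text{ selected},\ b_v=0,\ x^{(t)}=x\mid\mathcal H_t]=K_{v,t}(x),$$

$$\Pr[v\text{ selected},\ b_v=1,\ x^{(t)}=x\mid\mathcal H_t]=p_v(x_v\mid x)\,K_{v,t}(x).$$

*Proof.* The first event says that $v\in N_t$ and $x^{(t)}=x$, which has probability $K_{v,t}(x)$. The second has probability

$$\sum_{S\not\ni v,\ \pi_t(S)>0}\pi_t(S)\cdot\frac{\pi_t(S\cup\{v\})}{k\,\pi_t(S)}\cdot M_{\iota_t,S}(x).$$

By (2), the selection probabilities are at most one, and $\pi_t(S)=0$ implies $\pi_t(S\cup\{v\})=0$. Substituting (3) proves the claim. $\square$

To analyze the learners of a fixed $v$, reveal each round in this order: $\iota_t$, whether $v$ is selected, $x^{(t)}$, the label $b_v$, and then everything else. By Lemma B.1, when $v$ is selected, the conditional odds of $b_v=1$ are $p_v(x_v^{(t)}\mid x^{(t)})$. In particular, the auditor's stream is valid for $p_v$.

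### B.3 No variable rises too far

Define

$$Z_{v,t}=\mathbb I[v\text{ selected in round }t]\,\big(q^t_v(x^{(t)}_v\mid x^{(t)})-p_v(x^{(t)}_v\mid x^{(t)})\big)^2.$$

**Lemma B.2.** *With probability at least $1-1/T$, we have $\ell_v\le h(v)$ for all $v$ at all times. Moreover, $\mathbb E\sum_tZ_{v,t}\le13D\Gamma$ for every $v$.*

*Proof.* Let $\theta$ be the first round at whose end some $w$ has $\ell_w>h(w)$, and let $\theta=\infty$ if there is none. The event $t\le\theta$ is determined before round $t$.

Suppose $t\le\theta$ and $\ell_v=h(v)$ at the start of round $t$. Every parent $u$ of $v$ has $\ell_u\le h(u)<h(v)$, so no parent is masked. Hence

$$p_v(\cdot\mid\mathsf{mask}_v(x))=p_v(\cdot\mid x)\qquad\text{for all }x.$$

Consider the forecaster that $v$ uses at level $h(v)$. Its stream, stopped at the end of round $\theta$, is therefore valid for $p_v$. The stream is empty if that level is never reached.

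Let $\mathcal G$ be the event that these $n$ stopped forecasters and the $n$ auditors all have total squared error at most $\Gamma$. A union bound gives $\Pr[\mathcal G]\ge1-1/T$.

Suppose $\mathcal G$ holds and $\theta<\infty$. Some $w$ is promoted from level $h(w)$ in round $\theta$. Its counter $s_w$ is a sum of squared differences between two predictors, each with total squared error at most $\Gamma$ against the same targets. Thus $s_w\le2\Gamma+2\Gamma$, which contradicts the promotion rule. So $\theta=\infty$ on $\mathcal G$.

On $\mathcal G$, each $v$ therefore visits at most $D$ levels. Each increment of $s_v$ is at most one, so the counter accumulates at most $4\Gamma+1$ per level. Comparing the forecaster with the auditor, and the auditor with $p_v$, gives

$$\sum_tZ_{v,t}\le2D(4\Gamma+1)+2\Gamma\le12D\Gamma.$$

Outside $\mathcal G$ the sum is at most $T$. Its expectation is thus at most $12D\Gamma+1\le13D\Gamma$. $\square$

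### B.4 Comparing networks on different graphs

Let $M'$ be a causal Bayesian network on any DAG, with mechanisms $q_v$. Put

$$r_v(x)=\Big(1-\frac{q_v(x_v\mid x)}{p_v(x_v\mid x)}\Big)_+,$$

with $r_v(x)=0$ when the denominator vanishes.

**Lemma B.3.** *For every $\iota$, every $S\subseteq[n]\setminus I$, and every $x$ in the support of $M_{\iota,S}$,*

$$\Big(1-\frac{M'_{\iota,S}(x)}{M_{\iota,S}(x)}\Big)_+\le\sum_{v\notin I\cup S}r_v(x).\tag{6}$$

*For every $v\notin I\cup S$,*

$$\big(\mathbb E_{x\sim M_{\iota,S}}\,r_v(x)\big)^2\le k^2\,\mathbb E_{x\sim M_{\iota,S\cup\{v\}}}\big(p_v(x_v\mid x)-q_v(x_v\mid x)\big)^2.\tag{7}$$

*Proof.* By (1), with all products and sums over $v\notin I\cup S$,

$$\frac{M'_{\iota,S}(x)}{M_{\iota,S}(x)}=\prod_v\frac{q_v(x_v\mid x)}{p_v(x_v\mid x)}\ge\prod_v(1-r_v(x))\ge1-\sum_vr_v(x).$$

This proves (6). By (3),

$$\mathbb E_{x\sim M_{\iota,S}}\,r_v(x)=k\,\mathbb E_{x\sim M_{\iota,S\cup\{v\}}}\big(p_v(x_v\mid x)-q_v(x_v\mid x)\big)_+.$$

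Jensen's inequality gives (7). $\square$

### B.5 Proof of Theorem 2.4

Every edge of $\widehat M^t$ increases the level, so $\widehat M^t$ is a causal Bayesian network. Let $r^t_v$ be the function $r_v$ for $M'=\widehat M^t$, and set

$$L_t=\sum_{v\notin I_t\cup S_t}\mathbb E_{x\sim M_{\iota_t,S_t}}\,r_v^t(x).$$

By (6), the total variation error in round $t$ is at most $L_t$.

Write $g_{v,t}(x)=p_v(x_v\mid x)-q_v^t(x_v\mid x)$. Then

$$\begin{aligned}
\mathbb E[L_t^2\mid\mathcal H_t]
&\le nk^2\sum_{v\notin I_t}\ \sum_{S\not\ni v}\omega_t(S)\,\mathbb E_{x\sim M_{\iota_t,S\cup\{v\}}}\,g_{v,t}(x)^2\\
&\le\frac{nk^2}{\rho}\sum_{v\notin I_t}\sum_xK_{v,t}(x)\,g_{v,t}(x)^2\\
&\le\frac{nk^2}{\rho}\sum_v\mathbb E[Z_{v,t}\mid\mathcal H_t].
\end{aligned}$$

The first line uses Cauchy–Schwarz and (7), the second uses (2), and the third uses Lemma B.1. Summing over $t$ and applying Lemma B.2 gives

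$$\mathbb E\sum_tL_t^2\le B,\qquad\text{and hence}\qquad\mathbb E\sum_tL_t\le\sqrt{BT}.\tag{8}$$

This proves (4).

For (5), fix $v\notin I_t\cup S_t$ and $x$ in the support of $M_{\iota_t,S_t}$. Abbreviate $p=p_v(x_v\mid x)$ and $q=q^t_v(x_v\mid x)$, and let $u=((1-\alpha)q+\alpha/k)/p$. Then $u\ge\alpha/k$ and

$$1-u\le\alpha+(1-\alpha)(1-q/p)\le\alpha+r^t_v(x).$$

If $u<1$, the inequality $u\log(1/u)\le1-u$ gives

$$\log\frac1u\le(1-u)\Big(1+\log\frac1u\Big)\le\big(\alpha+r^t_v(x)\big)\Big(1+\log\frac k\alpha\Big).$$

If $u\ge1$, the same final bound holds because $\log(1/u)\le0$. Summing over $v$ and averaging over $x$ shows that the KL error in round $t$ is at most $(1+\log(knT))(L_t+1/T)$. Now apply (8). $\square$

## C Online-to-Batch Causal Discovery

*Proof of Theorem 2.5.* **(a)** Define

$$\mathsf{Err}=\mathbb E_{\iota\sim\mu}\sum_{v\notin I}\mathbb E_{x\sim M_\iota}\,r^\tau_v(x).$$

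Since $\iota_t$ is independent of $\widehat M^t$, (8) gives $\mathbb E\,\mathsf{Err}=\frac1T\sum_t\mathbb EL_t\le\sqrt{B/T}$.

Fix any $\iota'$. Bound the left side of (6) by one on uncovered outcomes, and use (6) on covered outcomes:

$$d_{\mathrm{TV}}(M_{\iota'},\widehat M_{\iota'})\le U_C(\iota')+\sum_{v\notin I'}\ \sum_{x\ C\text{-covered}}M_{\iota'}(x)\,r_v^\tau(x)\le U_C(\iota')+C\cdot\mathsf{Err}.$$

The quantity $\mathsf{Err}$ does not depend on $\iota'$, so we may take the maximum before the expectation.

**(b)** Suppose that at the start of round $t$ some edge $u\to v$ of strength at least $\Delta$ has $\ell_u\ge\ell_v$. Then $x\mapsto q_v^t(x_v\mid x)$ does not depend on $x_u$. With single nudges, $K_{v,t}=\rho M_{\iota_t,\{v\}}$ whenever $v\notin I_t$. By Lemma B.1 and the definition of strength, the expectation of $Z_{v,t}$ given the history before round $t$ is at least $\rho\Delta$.

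By Lemma B.2, the expected number of such rounds is at most $13nD\Gamma/(\rho\Delta)$. Dividing by $T$ proves the claim. $\square$

## D Efficient Contrast Learners

*Proof of Theorem 3.1.* By (4), the expected average total variation error is at most $\sqrt{B/T}$. By (5), the same holds for KL up to a logarithmic factor. It suffices to bound $\Gamma$ and solve for $T$.

**(i)** Fact A.1 and Lemma 2.3 give $\Gamma=O(\log(HnT))$.

**(ii)** For each set $U\subseteq[n]\setminus\{v\}$ of size $d$ and each value of $z_U$, run online Newton step on the simplex over $\Sigma$, using the triples with that value. The losses are $1/18$-exp-concave with gradients of norm at most $6$. By Fact A.2, the predictor for $U$ has regret $O(k^{d+1}\log T)$ against every mechanism that depends only on $z_U$. Combine these at most $n^d$ predictors by Fact A.1. Lemma 2.3 then gives $\Gamma=O(k^{d+1}\log(nT))$.

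**(iii)** We build a contrast learner directly, adapting the GLM-tron update of Kakade et al. [2011]. Let $\phi_j=(1,z_j)$ and $G=\sqrt{n+1}\ge\|\phi_j\|_2$. Start from $w_1=0$ and predict $q_j(1\mid z)=\psi(\langle w_j,(1,z)\rangle)$. On receiving $(z_j,a_j,b_j)$, put

$$\xi_j=(2a_j-1)\big(b_j-(1-b_j)\,q_j(a_j\mid z_j)\big)\in[-1,1].$$

Let $w_{j+1}$ be the projection of $w_j+\eta\xi_j\phi_j$ onto the ball of radius $W$, where $\eta=W/(G\sqrt T)$.

Suppose the stream is valid for a mechanism $f$ with weight vector $w^*$. Set $Y_j=\xi_j\langle w^*-w_j,\phi_j\rangle$. Projection does not increase the distance to $w^*$, so

$$\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2-2\eta Y_j+\eta^2G^2.$$

Telescoping gives $\sum_jY_j\le WG\sqrt T$.

Let $g_j=f(1\mid z_j)-q_j(1\mid z_j)$. Since $k=2$, the squared error at step $j$ is $g_j^2$ for either value of $a_j$. Given the past and $z_j,a_j$, the mean of $\xi_j$ is $g_j/(1+f(a_j\mid z_j))$. As $\psi$ is nondecreasing and $1$-Lipschitz, $g_j\langle w^*-w_j,\phi_j\rangle\ge g_j^2$. Hence $Y_j$ has conditional mean at least $g_j^2/2$. It lies in $[-2WG,2WG]$. By Fact A.3, with probability at least $1-1/(2nT)$,

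$$\sum_jg_j^2\le2WG\sqrt T\Big(1+\sqrt{8\log(2nT)}\Big).$$

Thus $\Gamma=O(W\sqrt{nT\log(nT)})$, and each learner operation takes $O(n)$ steps. $\square$

## E The Lower Bound without Nudges

We prove Theorem 2.6. The observational distribution will be uniform on a random code. The oracles will recognize strings near a codeword, but will not help to find a new codeword. Distances below are Hamming distances.

**The networks.** Let $m=n/10$. A *key* $\kappa=(S,R)$ consists of a set $S\subseteq[n]$ of size $m$ and a map $R$ that extends each $\xi\in\{0,1\}^S$ to a string $R(\xi)\in\{0,1\}^n$. Let $\Lambda$ be the uniform distribution on keys.

In the network for $\kappa$, the variables in $S$ are independent fair bits, and $X_v=R(X_S)_v$ for $v\notin S$. Its observational distribution is uniform on the image $\mathcal C$ of $R$, which has $2^m$ elements. Let $\mathcal F_v=\{p_v\}$.

**The oracles.** For $\mathcal W\subseteq\{0,1\}^n$, let $\mathrm{dec}_{\mathcal W}(z)$ be the lexicographically first element of $\mathcal W$ within distance $m$ of $z$, if there is one. For a key $\kappa'=(S',R')$, define a mechanism by

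$$f^{\mathcal W}_{\kappa',v}(1\mid z)=\begin{cases}1/2&\text{if }v\in S',\\ w_v&\text{if }v\notin S',\ w=\mathrm{dec}_{\mathcal W}(z)\text{ exists, and }w_{S'}=z_{S'},\\ R'(z_{S'})_v&\text{otherwise.}\end{cases}$$

Let $\mathcal O_v^{\mathcal W}$ be the algorithm of Fact A.1 with these experts and the prior $\Lambda$.

The actual oracle for $v$ runs $\mathcal O_v^{\mathcal C}$ until its cumulative loss first exceeds that of $p_v$ by more than $18n$. From then on it uses $p_v$. Each loss is at most $9$, so its regret is at most $18n+9$ on every sequence. A call may evaluate or update a fresh copy of an oracle, or any state reached earlier.

**A simulated run.** Give the algorithm independent uniform strings $x^1,\dots,x^Q$ as its samples. Let $\mathcal W$ be the set of these strings, and answer all calls with $\mathcal O_v^{\mathcal W}$. Let $z^*$ be the string that the algorithm draws from its prediction. Let $\mathcal Z$ consist of $z^*$ and all inputs $z$ in its calls, so that $|\mathcal Z|\le Q+1$.

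Now draw $\kappa'=(S,R')\sim\Lambda$ independently of this run. Define $R(\xi)=x^j$ for the first $j$ with $x^j_S=\xi$, and $R(\xi)=R'(\xi)$ if there is no such $j$.

Given $S$ and all the $x^j_S$, the bits of the strings $R(\xi)$ outside $S$ are independent and uniform. Thus $\kappa=(S,R)$ has law $\Lambda$, and given $\kappa$, the strings $R(x_S^j)$ are independent observational samples from its network. The *real run* uses these samples, the actual oracles for $\kappa$, and the same internal randomness as the simulated run.

**Four unlikely events.** The bounds below use Hoeffding's inequality and the independence of $\kappa'$ from the simulated run.

1. *Two samples $x^i,x^j$ with $i\ne j$ agree on $S$ or are within distance $2m$.* This has probability at most $Q^2(2^{-m}+e^{-0.18n})$.
2. *Some $z\in\mathcal Z$ is within distance $m$ of some $R'(\xi)$.* Each $R'(\xi)$ has $0.9n$ independent uniform bits, so this has probability at most $(Q+1)2^me^{-0.27n}$.
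3. *Some $z\in\mathcal Z$ agrees on $S$ with a sample at distance more than $m$ from it.* The set $S$ must avoid all coordinates where the two differ, so this has probability at most $Q(Q+1)\,0.9^m$.
4. *In some state reached, $\mathcal O_v^{\mathcal W}$ has loss more than $18n$ above that of $f^{\mathcal W}_{\kappa',v}$ on the same updates.* For each state, Fact A.1 gives $\mathbb E_{\kappa'}e^{(L-L_{\kappa'})/18}\le1$. By Markov's inequality and a union bound, this has probability at most $Qe^{-n}$.

Since $Q^2\le2^{0.01n}$ and $0.9^m\le2^{-0.015n}$, the four probabilities sum to $o(1)$.

**The two runs agree.** Suppose none of the four events occurs. As event 1 fails, the real samples are $x^1,\dots,x^Q$, so $\mathcal W\subseteq\mathcal C$. Every element of $\mathcal C\setminus\mathcal W$ is a value of $R'$. As event 2 fails, $\mathrm{dec}_{\mathcal C}=\mathrm{dec}_{\mathcal W}$ on $\mathcal Z$. Hence $\mathcal O^{\mathcal C}_v$ and $\mathcal O_v^{\mathcal W}$ give the same answers to the calls of the simulated run.

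We next check that $p_v=f^{\mathcal W}_{\kappa',v}$ on $\mathcal Z$. This is immediate for $v\in S$, so let $v\notin S$ and $z\in\mathcal Z$.

- If $z_S=x^j_S$ for some $j$, then $x^j$ is within distance $m$ of $z$, because event 3 fails. It is the only such sample, because event 1 fails. Both mechanisms therefore output $x^j_v$.
- If there is no such $j$, both mechanisms output $R'(z_S)_v$.

As event 4 fails, no actual oracle switches to $p_v$ on these calls. By induction on the calls, the real run equals the simulated run. Finally, as event 2 fails, $z^*\notin\mathcal C\setminus\mathcal W$.

**Conclusion.** In the real run, let $A$ be the set of codewords that were not among the samples. We have shown that, averaged over $\kappa\sim\Lambda$, the prediction gives $A$ expected mass $o(1)$. The observational distribution gives $A$ mass at least $1-Q2^{-m}=1-o(1)$. The expected total variation distance is therefore $1-o(1)$ on average over $\kappa$, and so for some fixed key. $\square$
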